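\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,parskip}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\e}{{\bm e}}
\renewcommand{\i}{{\bm i}}
\newcommand{\bN}{{\bm N}}
\newcommand{\one}{\mathbf 1}
\newcommand{\trim}{\operatorname{trim}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\begin{document}

\title[Sharp Maximal Inequalities for SE Processes]{Sharp Local Maximal Inequalities for Separately Exchangeable Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

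\begin{abstract}
This paper finds the correct order of the local maximal inequality for separately exchangeable arrays under uniform entropy. The bound covers Hoeffding components of every order $k$, unbalanced arrays, unbounded envelopes and higher moments, and it needs no convergent entropy integral. For entropy bounds that are convex on the logarithmic scale, which include VC-type and polynomial ones, we prove a matching lower bound for constant envelopes and, above a critical radius, for general envelopes. The optimal remainder contains a Poisson factor and a factor $(\log n)^{(k-1)/2}$ that has no i.i.d.\ counterpart. The proof counts transversals to show that the excess empirical mass of every function lies on a few slices of the array.
\end{abstract}
\maketitle

\section{Introduction}

This paper determines how large the supremum of an empirical process of a separately exchangeable (SE) array can be, given the variance, envelope and uniform entropy of the function class. SE arrays are the standard model for multiway clustering \citep{DDG,CKS}. Maximal inequalities for them control remainder terms in debiased machine learning \citep{CC} and in non-smooth M-estimation \citep{CR}.

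Our starting point is Theorem 2 of \citet{Chiang}; see also Theorem 5 of \citet{CC}, which supersedes that manuscript. It extends results of \citet{vdVW} and \citet{CCK} for i.i.d.\ data and of \citet{CK} for $U$-processes. For a normalised Hoeffding component of order $k$ it gives the bound
\begin{equation}\label{eq:old}
B\,J_\e(\delta)+\frac{b\,J_\e^2(\delta)}{\sqrt n\,\delta^2}.
\end{equation}
Here $J_\e$ integrates the entropy raised to the power $k/2$, $\sigma=\delta B$ is the $L^2$ radius of the class, and $B,b$ measure the envelope. For bounded VC-type classes and $p=v\log(e/\sigma)$, this reads $\sigma p^{k/2}+p^k/\sqrt n$. For degenerate $U$-processes over such classes, \citet[Corollary 1]{MY} obtain higher moments and the smaller remainder $p^{(k+1)/2}/\sqrt n$; see also \citet{Major06} and \citet{GM}. \citet{Major16} gives sharp small-variance estimates for VC-type classes and i.i.d.\ data.

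Theorem \ref{thm:moment} below gives a bound of the Minsker--Yao form for SE arrays, general entropy and unbounded envelopes, and it implies \eqref{eq:old}. That form is still not optimal. Our main results are the sharper Theorem \ref{thm:sharp} and its converse, Theorem \ref{thm:lower}. Two bounded examples show the gain.
\begin{itemize}
\item For fixed VC characteristics and $\sigma=1/n$, the two earlier forms give $(\log n)^k/\sqrt n$ and $(\log n)^{(k+1)/2}/\sqrt n$. The exact worst-case order is $(\log n)^{(k-1)/2}/\sqrt n$.
\item For $k=2$ and entropy of order $\tau^{-1/2}$ at scale $\tau$, the bound \eqref{eq:old} is never of smaller order than $n^{-1/6}$. The exact order is $\sqrt\sigma+\sqrt{(\log n)/n}$.
\end{itemize}

The proof of \eqref{eq:old} averages over transversals of the index set. Averaging cannot tell mass scattered over the array from mass lying on a few slices. We instead take products along short transversals, which shows that deleting a few slices removes the excess mass. The transversals come from \citet{Chiang}, and the decomposition and symmetrisation from \citet{CKS}. Our counting lemma adapts the splitting argument of \citet{MV} to partial concept classes in the sense of \citet{AHHM}. It is combined with a large ghost sample, as in \citet{Devroye}.

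Fix $K\ge1$ and sample sizes $\bN=(N_1,\dots,N_K)$. Let $(X_\i)_{\i\in\mathbb N^K}$ be an SE and dissociated array with Aldous--Hoover--Kallenberg representation \citep[Corollary 7.35]{Kallenberg}
\[
X_\i=\mathfrak g\big(\{U_{\i\odot\e}\}_{\e\in\{0,1\}^K\setminus\{\bm0\}}\big).
\]
The $U$'s are independent uniform variables and $\odot$ is the coordinatewise product. Let $\calF$ be a pointwise measurable class with measurable envelope $F$. Its members need not be centred.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $|\e|=\sum_je_j$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The number $N(T,d,\epsilon)$ counts closed balls with arbitrary centres, and $Q$ ranges over finitely supported probability measures. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim,\asymp$ depend only on $K$. We set $0/0=0$.

\section{Main Results}

Fix $\e$ with $|\e|=k\ge1$. Relabel the coordinates so that its support is $[k]$ and $n:=N_1=\min_{j\le k}N_j$. Put $I=\prod_{j\le k}[N_j]$ and $Z_\i=\{U_{\i\odot\e'}\}_{\bm0\ne\e'\le\e}$, and let $P$ be the law of $Z_\i$. Define
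\[
(P_\e f)(Z_\i)=\E[f(X_\i)\mid Z_\i],\qquad \pi_\e f=\sum_{\e'\le\e}(-1)^{k-|\e'|}P_{\e'}f,
\]
where $P_{\bm0}f=\E f(X_\i)$. The centred sample mean is the sum over $\e\neq\bm0$ of the Hoeffding components $H_\bN^\e(f)=|I|^{-1}\sum_{\i\in I}(\pi_\e f)(Z_\i)$. We study
\[
\HH=|I|^{1/2}\sup_{f\in\calF}|H_\bN^\e(f)|.
\]
Let $M_\e=\max_{t\le n}(P_\e F)(Z_{(t,\dots,t)})$.

\textbf{Condition (A).} The numbers $q\ge2$ and $0<\sigma\le B\le b$, and the non-increasing function $h:(0,1]\to[q,\infty)$, satisfy $\nu:=nB^2/b^2\ge q/2$ and
\begin{gather*}
\sup_{f\in\calF}\|P_\e f\|_{P,2}\le\sigma,\qquad \|P_\e F\|_{P,2}\le B,\qquad \|M_\e\|_q\le b,\\
\sup_Q\log N\big(P_\e\calF,\|\cdot\|_{Q,2},\tau\|P_\e F\|_{Q,2}\big)\le h(\tau),\qquad 0<\tau\le1.
\end{gather*}

For $q=2$ one may always take $B=\|P_\e F\|_{P,2}$ and $b=\|M_\e\|_2$, as in \eqref{eq:old}. The number $\nu\in[1,n]$ is an effective sample size, and $\nu=n$ for a constant envelope. Put
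\[
\delta=\sigma/B,\qquad \gamma=(k-1)/2,\qquad \Psi(x)=\prod_{j\le k}(x\wedge N_j)^{1/2}.
\]

\begin{theorem}[Local maximal inequality for higher moments]\label{thm:moment}
Under Condition (A),
\[
\|\HH\|_q\lesssim\Big(B+\frac{b\sqrt{h(\delta)}}{\delta\sqrt n}\Big)\int_0^\delta\Psi(h(\tau))\,d\tau .
\]
\end{theorem}

To recover \eqref{eq:old}, take $q=2$ and $h=2+\sup_Q\log N$. Then $\int_0^\delta\Psi(h)\lesssim J_\e(\delta)$ and $\sqrt{h(\delta)}\lesssim J_\e(\delta)/\delta$. Our $n$ may exceed $\min_{j\le K}N_j$, which only helps because $\|M_\e\|_2^2/n$ is non-increasing in $n$.

\begin{proof}
By dominated and monotone convergence we may assume that $\calF$ is finite. In the proofs of the upper bounds we write $f,F$ for $P_\e f,P_\e F$, and identify $f$ with the array $(f(Z_\i))_{\i\in I}$. For an array $y$ and independent Rademacher signs, set
\[
\|y\|_I^2=|I|^{-1}\sum_{\i\in I}y_\i^2,\qquad W(y)=|I|^{-1/2}\sum_{\i\in I}\varepsilon_{1,i_1}\cdots\varepsilon_{k,i_k}y_\i .
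\]
By Lemma \ref{lem:basic}(i), it suffices to bound $\|\max_f|W(f)|\|_q$. Multiplying the class and its envelope by a fixed indicator preserves the entropy bound. Lemma \ref{lem:chain}(ii) with $u=1$ and Lemma \ref{lem:basic}(iii) therefore give
\begin{equation}\label{eq:trunc}
\big\|\max_f|W(f\one\{F>2b\})|\big\|_q\lesssim b\sqrt{q/n}\int_0^1\Psi(h).
\end{equation}
This is within the claimed bound, as $q\le h(\delta)$ and $\int_0^1\Psi(h)\le\delta^{-1}\int_0^\delta\Psi(h)$. So assume $F\le2b$.

We use the square root trick of Le Cam and \citet{GZ}. Let $\|\cdot\|_n,\|\cdot\|_n'$ be the empirical $L^2$ norms of independent i.i.d.\ samples $(Z_t),(Z_t')$ of size $n$ from $P$. Put $\Delta(f)=\|f\|_n-\|f\|_n'$ and $\|f\|_*^2=\|f\|_n^2+(\|f\|_n')^2$. Condition on the unordered pairs $\{Z_t,Z_t'\}$. We have
\[
|\Delta(f)|\le\Big|n^{-1}\sum_t\{f^2(Z_t)-f^2(Z_t')\}\Big|\Big/\|f\|_*,
\]
so by Khintchine's inequality the conditional $L^r$ norm of $\Delta(f)$ is at most $2b\sqrt{r/n}$ for $r\ge2$. Take $r=h(\delta)$ and a $2\delta\|F\|_*$-net in $(\calF,\|\cdot\|_*)$ with at most $e^r$ elements. The map $\Delta$ is $\sqrt2$-Lipschitz for this norm. Lemma \ref{lem:basic}(ii)--(iii) and Jensen's inequality yield
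\[
\big\|\max_f\|f\|_I\big\|_q\le\sigma+\big\|\max_f|\Delta(f)|\big\|_q\lesssim\sigma+b\sqrt{h(\delta)/n}.
\]
Now apply Lemma \ref{lem:chain}(ii) conditionally, with $u=\delta$ and $\beta=\|F\|_I$.
\end{proof}

The remainder in Theorem \ref{thm:moment} pairs the largest function values with the entropy at the finest scale. The next result pairs values of relative size $\tau$ with the entropy at scale $\tau$. For $\tau\ge\delta$ and $1\le x\le\nu$, define
\begin{equation}\label{eq:par}
z=\frac\tau\delta,\quad R=\frac\nu x,\quad \lambda=\log(ez),\quad \Lambda=\frac{z^2\lambda}R,\quad \kappa(\tau,x)=\frac{\lambda}{\log(e+\Lambda)} .
\end{equation}
We call $\kappa$ the Poisson factor. For $\tau>0$ and $x\ge1$, let
\[
\phi(\tau,x)=\begin{cases}\nu^{-1/2}\,x\,\kappa(\tau,x)\,(x+\log\nu)^{(k-1)/2}&\text{if }\tau>\delta\text{ and }x\le\nu,\\ \Psi(x)&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Sharp local maximal inequality for SE processes]\label{thm:sharp}
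Under Condition (A),
\[
\|\HH\|_q\lesssim B\,\Phi,\qquad\text{where }\ \Phi=\int_0^1\phi(\tau,h(\tau))\,d\tau .
\]
\end{theorem}

\begin{remark}
The integral is finite for every $h$, and Markov's inequality gives $\Pr(\HH>CB\Phi)\le e^{-q}$. Call a set $\{\i\in I:i_j=m\}$ a \emph{slice}. At $x=h(\tau)$, the quantity $x\kappa$ counts the slices on which a function can have relative size $\tau$. The factor $(x+\log\nu)^{\gamma}$ is the size of a chaos of order $k-1$ on such a slice, and $\log\nu$ pays for choosing the slices after seeing the data.
\end{remark}

\begin{proof}
For $T=(T_1,\dots,T_k)$ with $T_j\subset[N_j]$, let $T^*=\{\i:i_j\in T_j\text{ for some }j\}$. For a non-negative array $y$, define
\[
\trim_t(y)=\min_{T:\ \max_j|T_j|\le t}\ |I|^{-1}\sum_{\i\notin T^*}y_\i .
\]
The key estimate is the following lemma, which is proved after the theorem.

\begin{lemma}[Deleting slices]\label{lem:trim}
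Let $a,\theta\in(0,1]$ and $x=h(a/8)$. Put
\[
w_{a,f}=F^2\one\{|f|>aF\},\qquad \theta_a(f)=B^{-2}P\big[F^2\one\{|f|>aF/2\}\big].
\]
For every integer $t\ge16x$,
\[
\Big\|\max_{f:\,\theta_a(f)\le\theta}\trim_t(w_{a,f})\Big\|_t\lesssim B^2\theta^{1-16x/t}.
\]
\end{lemma}

Since $q\le h\wedge2\nu$, Lemma \ref{lem:phi}(i) gives $\sqrt{q/\nu}\,\Psi(h(\tau))\lesssim\phi(\tau,h(\tau))$. By \eqref{eq:trunc} we may again assume $F\le2b$.

\emph{Step 1: levels and a net.} Let $a_l=2^{-l}$ and $x_l=h(a_l/8)$. Let $L$ be the largest $l\ge1$ with $a_l\ge16\delta$ and $x_l\le\nu$, and let $L=0$ if there is none. With $\Phi_l=a_l\phi(a_l,x_l)$, we claim that
\begin{equation}\label{eq:disc}
\int_0^{a_L}\Psi(h)+\sum_{l=1}^L\Phi_l\lesssim\Phi .
\end{equation}
Every $\tau\le a_{L+5}$ has $\tau<\delta$ or $h(\tau)>\nu$, so the integral is at most $32\Phi$. For $1\le l\le L$ and $\tau\in(a_{l+4},a_{l+3}]$, Lemma \ref{lem:phi} gives $\phi(\tau,h(\tau))\gtrsim\phi(a_l,x_l)$. This proves \eqref{eq:disc}. If $L=0$, Lemma \ref{lem:chain}(ii) finishes the proof, so let $L\ge1$.

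Put $p=h(a_L)\le\nu$. Given $Z=(Z_\i)$, choose a $2a_L\|F\|_I$-net $\calN\subset\calF$ with $|\calN|\le e^p$. Apply Lemma \ref{lem:chain}(ii) to the differences between functions and their net points, with $u=a_L$, $\beta=2\|F\|_I$ and entropy $2h$. By \eqref{eq:disc} and Lemma \ref{lem:basic}(iii), these differences contribute at most $CB\Phi$. It remains to treat $f\in\calN$. Write
\[
f=f^{\rm low}+\sum_{l=1}^Lf^{(l)},\qquad f^{(l)}=\operatorname{sign}(f)\min\{(|f|-a_lF)_+,\,a_lF\}.
\]
Then $|f^{\rm low}|\le a_LF$ and $|f^{(l)}|^2\le a_l^2w_{a_l,f}$, and $f\mapsto f^{(l)}$ is pointwise $1$-Lipschitz. Summing a geometric series under the expectation gives
\begin{equation}\label{eq:theta}
a_l^2\theta_{a_l}(f)\le4\delta^2,\qquad\sum_la_l^2\theta_{a_l}(f)\le6\delta^2 .
\end{equation}

\emph{Step 2: two deletions at each level.} Fix $l\in[L]$ and drop the index $l$ where possible. Evaluate \eqref{eq:par} at $(a,x)=(a_l,x_l)$ and put
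\[
y=z\wedge R^{k+1},\quad \rho=(e+\Lambda)\wedge R,\quad t=\lceil64x\kappa\rceil,\quad s=\lceil16x\log(ey)\rceil .
\]
Lemma \ref{lem:phi}(i) and $\kappa\le\lambda=\kappa\log(e+\Lambda)$ give
\begin{equation}\label{eq:st}
s,t\ge16x,\qquad t\lesssim s\lesssim t\log(e\rho),\qquad s\lesssim x\log(eR).
\end{equation}
Lemma \ref{lem:trim} with $\theta=4/z^2$ yields
\begin{equation}\label{eq:first}
\big\|\max_f\trim_t(w_{a,f})\big\|_t\lesssim B^2z^{-2}(e+\Lambda)^{1/2}.
\end{equation}
Next apply it with $s$ in place of $t$ and $\theta=(2^jy^{-4})\wedge1$, $j\ge0$. There are at most $Cs$ such values, and each has $\theta^{-16x/s}\le e^4$. Since $(Cs)^{1/s}\lesssim1$, the variable
\[
\zeta_l=\max_f\frac{\trim_s(w_{a,f})}{B^2\{\theta_a(f)+y^{-4}\}}\qquad\text{satisfies}\qquad\|\zeta_l\|_s\lesssim1 .
\]
For each $f$, let $T'$ and $T''$ attain $\trim_t(w_{a,f})$ and $\trim_s(w_{a,f})$. Define $T=T(l,f)$ by $T_j=T_j'\cup T_j''$. These sets depend on $Z$ but not on the signs.

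\emph{Step 3: the part that is not deleted.} Let $f^\circ=f^{\rm low}+\sum_lf^{(l)}\one_{I\setminus T(l,f)^*}$. By Lemma \ref{lem:chain}(i),
\[
\big\|\max_\calN|W(f^\circ)|\big\|_q\lesssim\Psi(p)\,\big\|\max_\calN\|f^\circ\|_I\big\|_q .
\]
We split $f^\circ$ into three parts. The term $f^{\rm low}$ contributes at most $Ca_LB\Psi(p)\lesssim B\Phi$.

For the levels with $y_l=z_l$ we have $s_l\ge2q+L-l$. Markov's inequality and a union bound show that the maximum $\zeta$ of $\zeta_l$ over these levels satisfies $\Pr(\zeta>Cw)\le2w^{-2q}$ for $w\ge2$. Hence $\|\zeta\|_q\lesssim1$. Every set of levels satisfies $(\sum a_l)^2\le4\sum a_l^2$. Applying this cell by cell and using \eqref{eq:theta}, the sum over these levels has squared $\|\cdot\|_I$ norm at most
\[
4\zeta B^2\sum_la_l^2\{\theta_{a_l}(f)+z_l^{-4}\}\lesssim\zeta\sigma^2 .
\]
It contributes at most $C\sigma\Psi(p)\lesssim B\Phi$, because $\delta\le a_L$.

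At any other level, $\theta_a(f)+y^{-4}\le5R^{-2(k+1)}$. As $\Psi(p)\le\nu^{k/2}$, that level contributes at most $CaBR^{-k-1}\nu^{k/2}\lesssim B\Phi_l$. By \eqref{eq:disc}, the total for $f^\circ$ is at most $CB\Phi$.

\emph{Step 4: chaos on a few fibres.} Fix $l$, a non-empty $\Gamma\subset[k]$ and $u\in[a/\nu,a]$. For $f\in\calN$, let $S_f\subset\prod_{j\in\Gamma}[N_j]$ be $Z$-measurable with $|S_f|\le m$. We identify $S_f$ with its preimage in $I$. Put
\[
\omega=\max_\calN\big\{\|F\one_{S_f}\|_I+u^{-1}\|f^{(l)}\one_{S_f}\|_I\big\}.
\]
We claim that
\begin{equation}\label{eq:fibre}
\big\|\max_\calN|W(f^{(l)}\one_{S_f})|\big\|_q\lesssim\sqrt m\Big(\|\omega\|_q+\frac B\nu\Big)\int_0^u(h\wedge p+\log\nu)^{(k-|\Gamma|)/2}.
\end{equation}
Condition on $Z$. For $\iota\in\prod_{j\in\Gamma}[N_j]$, let $\|\cdot\|_\iota$ and $W_\iota$ be the analogues of $\|\cdot\|_I$ and $W$ on the fibre over $\iota$, formed with the coordinates outside $\Gamma$. Set
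\[
v_\iota(f)=\|F\|_\iota+u^{-1}\|f^{(l)}\|_\iota\le2\nu\|F\|_\iota,\qquad \xi_\iota=\max_\calN|W_\iota(f^{(l)})|/v_\iota(f),
\]
and let $r=q+2\log\nu$. Lemma \ref{lem:chain}(ii) with entropy $h\wedge p+2r$ bounds $\|\xi_\iota\|_{2r}$ by $C\mathcal I$, where $\mathcal I$ is the integral in \eqref{eq:fibre}. The Cauchy--Schwarz and H\"older inequalities for the average over $\iota$ give
\begin{align*}
|W(f^{(l)}\one_{S_f})|&\le\sqrt m\,\big\{\avg_\iota\one_{S_f}v_\iota(f)^2\xi_\iota^2\big\}^{1/2}\\
&\le\sqrt m\,\omega^{1-1/r}\big\{\avg_\iota4\nu^2\|F\|_\iota^2\xi_\iota^{2r}\big\}^{1/(2r)}.
\end{align*}
The last expression does not depend on $f$. Its conditional $L^{2r}$ norm is at most
\[
C\sqrt m\,\omega^{1-1/r}(2\nu\|F\|_I)^{1/r}\mathcal I\lesssim\sqrt m\,(\omega+\|F\|_I/\nu)\,\mathcal I,
\]
because $(2\nu^2)^{1/r}\le e$. Taking the $L^q$ norm in $Z$ proves \eqref{eq:fibre}.

\emph{Step 5: the deleted slices.} By inclusion--exclusion, $\one_{T^*}$ is a signed sum of the indicators of $\prod_{j\in\Gamma}T_j$ over non-empty $\Gamma$. For $\Gamma=\{j\}$ we split $T_j$ into $T_j'$ and $T_j\setminus T_j'$. We apply \eqref{eq:fibre} to each piece, recalling that $F^2\le4b^2=4B^2n/\nu$.
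\begin{enumerate}[(a)]
\item For $S_f=T_j'$, take $u=a$ and $m=t$. Then $\omega\lesssim B\sqrt{t/\nu}$, so the factor before the integral is at most $CBt/\sqrt\nu$.

\item For $S_f=T_j\setminus T_j'$, take $u=a\rho^{-1/8}$ and $m=s$. The proportion of cells lying in $S_f\cap(T')^*$ is at most $kst/n^2$. Hence
\[
a^{-2}\|f^{(l)}\one_{S_f}\|_I^2\le\trim_t(w_{a,f})+4kB^2(s/\nu)(t/n).
\]
By \eqref{eq:st}, $t/n\le t/\nu\lesssim R^{-1/4}$. If $\Lambda\ge1$, then
\[
z^{-2}(e+\Lambda)^{1/2}=\frac{x\kappa}\nu\,\frac{(e+\Lambda)^{1/2}\log(e+\Lambda)}\Lambda\lesssim\frac s\nu(e+\Lambda)^{-1/4},
\]
and \eqref{eq:first} gives $\|\omega\|_q\lesssim B\sqrt{s/\nu}$. If $\Lambda<1$, the same bound holds because $u\asymp a$. The factor before the integral is thus at most $CBs/\sqrt\nu$. By \eqref{eq:st}, $s\lesssim t\log(ea/\tau)$ for all $\tau\le u$.

\item For $|\Gamma|\ge2$, take $u=a$ and $m=(s+t)^{|\Gamma|}$. Then $\omega\lesssim bs/n\le Bs/\nu$. The factor before the integral is at most a constant times
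\[
\frac{Bs^{|\Gamma|/2+1}}\nu\lesssim\frac{Bx^{(|\Gamma|+1)/2}}{\sqrt\nu}\cdot\frac{\log^{k/2+1}(eR)}{\sqrt R}\lesssim\frac{Bt}{\sqrt\nu}\,x^{(|\Gamma|-1)/2}.
\]
\end{enumerate}
Let $\tilde h=x_{m\wedge L}$ on $(a_{m+1},a_m]$. On $(0,a]$ it dominates both $h\wedge p$ and $x$. Consequently
\begin{align*}
\big\|\max_\calN|W(f^{(l)}\one_{T^*})|\big\|_q&\lesssim\frac{Bt}{\sqrt\nu}\int_0^a\log(ea/\tau)\{\tilde h(\tau)+\log\nu\}^\gamma d\tau\\
&\lesssim B\sum_{m=l}^L(1+m-l)\,c_{lm},
\end{align*}
where $c_{lm}=\nu^{-1/2}x_l\kappa(a_l,x_l)\,a_m(x_m+\log\nu)^\gamma$.

\emph{Step 6: summation.} Put $j=m-l$ and $w=x_m/x_l\ge1$. Clearly $c_{lm}\le2^{-j}w^\gamma\Phi_l$, and Lemma \ref{lem:phi}(ii) gives $c_{lm}\lesssim(1+j)w^{-1/2}\Phi_m$. Use the first bound if $w\le2^{j/k}$ and the second otherwise. Then
\[
c_{lm}\lesssim(1+j)2^{-j/(2k)}(\Phi_l+\Phi_m).
\]
Summing over $l\le m\le L$ and using \eqref{eq:disc} completes the proof.
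\end{proof}

\subsection*{Proof of Lemma \ref{lem:trim}}
Restrict $\calF$ to the functions with $\theta_a(f)\le\theta$. Call $(\i^1,\dots,\i^t)\in I^t$ a transversal if no two of its cells agree in any coordinate. Each cell only has to avoid the slices through the earlier ones. Summing over $\i^t,\i^{t-1},\dots$ in turn therefore gives, for $y\ge0$,
\[
\{|I|\trim_t(y)\}^t\le\sum_{\text{transversals}}y_{\i^1}\cdots y_{\i^t}.
\]
There are at most $|I|^t$ transversals, and the $Z_\i$ along each one are i.i.d. Hence
\begin{equation}\label{eq:prod}
\E\max_f\trim_t(w_{a,f})^t\le B^{2t}\varpi,\qquad\varpi=\tilde P^{\otimes t}\Big(\bigcup_fE_f^t\Big).
\end{equation}
Here $E_f=\{|f|>aF\}$, and $\tilde P$ is the measure $B^{-2}F^2\,dP$, completed to a probability by an extra point at which all functions vanish. The set $E_f'=\{|f|>aF/2\}$ contains $E_f$ and has $\tilde P(E_f')\le\theta$.

Suppose that $d$ points $\xi_1,\dots,\xi_d$ are shattered, meaning that every subset of them lies in some $E_f$ with the other points outside $E_f'$. Take $Q$ with weights proportional to $F(\xi_s)^{-2}$. Functions realising subsets that differ in $j$ points are at distance at least $(a/2)\sqrt{j/d}\,\|F\|_{Q,2}$. So the subsets realised within one ball of radius $(a/8)\|F\|_{Q,2}$ differ in at most $d/4$ points. By Hoeffding's inequality there are at most $2^de^{-d/8}$ of them. Therefore $d\le8x$.

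Now draw $m=\lceil t/\theta\rceil$ independent points $\xi_s$ from $\tilde P$. Fix $S\subset[m]$ with $|S|=t$. With probability $\varpi$, some $E_f$ contains $\{\xi_s:s\in S\}$. Take the first such $f$ and put $S'=\{s:\xi_s\in E_f'\}$. Since $(m-t)\theta\le t$, we have $|S'|\le3t$ with conditional probability at least $1/2$. The family of all pairs $(S,S')$ so obtained with $|S'|\le3t$ has expected size at least $\binom mt\varpi/2\ge(m/t)^t\varpi/2$. In the sense of Lemma \ref{lem:sauer}, the number of sets it shatters is at most
\[
\sum_{j\le8x}\binom mj\le(m/t)^{8x}(1+t/m)^m\le(m/t)^{8x}e^t .
\]
That lemma gives $\varpi\le2(100e^2)^t(m/t)^{16x-t}\le C^t\theta^{t-16x}$. Substitute this in \eqref{eq:prod}. \qed

\medskip
We next show that Theorem \ref{thm:sharp} is attained, already by first moments.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\sigma\le B\le b\le\sqrt nB$. Let $h(\tau)=\chi(\log_2(2/\tau))$, where $\chi:[0,\infty)\to[0,\infty)$ is convex, $\chi(0)=0$ and $\chi(1)\ge5$. Put $\mathcal M=\{\tau\in(\delta,1]:\nu<h(\tau)<n\}$. There are an SE array and a finite class satisfying Condition (A), with $q=2$ and $F\le b$, such that
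\[
\E\HH\gtrsim B\int_{(0,1]\setminus\mathcal M}\phi(\tau,h(\tau))\,d\tau .
\]
In particular, if $b=B$ or $h(\delta)\le\nu$, the supremum of $\E\HH$ under Condition (A) is of exact order $B\Phi$. In every case it is at least $cB\Phi/\log(eb/B)$.
\end{theorem}

\begin{proof}
Let $X_\i$ consist of the $k$ variables $U_{\i\odot\e_j}$, where $\e_j$ is the $j$th unit vector. From the $j$th variable extract countably many independent signs $r^j_w$. From the first, also extract an independent uniform variable $V$. Let $G^j_w$ be the sum of the $N_j$ sample values of $r^j_w$, divided by $\sqrt{N_j}$. By \citet{MS}, $\Pr(G^j_w\ge c\sqrt{y\wedge N_j})\ge ce^{-y}$ for all $y>0$. Using this with $y/k$ gives, for $\Gamma\subset[k]$,
\begin{equation}\label{eq:MS}
\Pr\Big(\prod_{j\in\Gamma}G^j_w\ge c\prod_{j\in\Gamma}\sqrt{y\wedge N_j}\Big)\ge ce^{-y}.
\end{equation}
We use classes of the form
\begin{equation}\label{eq:class}
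\calF=\Big\{c_0F\sum_{l\in\mathcal L}a_lg_l:\ g_l\in\calG_l\Big\},\qquad a_l=2^{-l}.
\end{equation}
Here $\mathcal L\subset\{0,1,\dots\}$ is finite, $c_0\le1/6$, and each $\calG_l$ is finite, bounded by $1$ and contains $0$. With $\Upsilon(\calG)=\E\max_{g\in\calG}|I|^{1/2}H_\bN^\e(g)$, we have $\E\HH\ge c_0\sum_la_l\Upsilon(F\calG_l)$. We treat three ranges of $\tau$ separately and keep the best class.

\emph{Step 1: dimensions.} For the two ranges with $\tau>\delta$, define $d_l$ by
\[
h(a_m)=5\sum_{l\le m}(m-l+1)d_l,\qquad m\ge0 .
\]
The numbers $5d_l$ are second differences of $\chi$, so $d_l\ge0$ and $d_0\ge1$. If $l\le m$ maximises $(m-l+1)^3d_l$, then
\begin{equation}\label{eq:hardy}
d_l\ge d_0\ge1,\qquad h(\tau)\le10(m-l+1)^3d_l\quad\text{for }\tau\ge a_m .
\end{equation}
Only levels with $d_l\ge1$ are used below, and sums over $l$ are restricted to them. Note that $\sum_{m\ge l}a_m(m-l+1)^C\lesssim a_l$.

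\emph{Step 2: sparse classes.} Given $d\ge1$, $\nu'\in\{\nu,n\}$ and an integer $D\ge1$, put $x=\lfloor d\wedge\nu'\rfloor$. Split $[0,\nu'/n)$ into equal intervals $J_{s,w}$, $s\in[x]$, $w\in[D]$, and set $J_{s,0}=\emptyset$. Let $\calG(d,\nu',D)$ consist of the functions
\[
g=\sum_{s\le x}\one\{V\in J_{s,w_s}\}\prod_{j=2}^kr^j_{\iota_s},\qquad w_s\in\{0,\dots,D\}.
\]
The labels are either \emph{common}, with all $\iota_s$ equal to one positive integer at most $e^d$, or \emph{individual}, with $\iota_s=(s,w_s)$. Let $Y_{s,w}$ count the $n$ sample values of $V$ in $J_{s,w}$, and let $\mu=\nu'/(xD)$ be its mean. Then
\begin{equation}\label{eq:Hg}
|I|^{1/2}H_\bN^\e(g)=n^{-1/2}\sum_{s:\,w_s\neq0}(Y_{s,w_s}-\mu)\prod_{j=2}^kG^j_{\iota_s}.
\end{equation}

Omitting the intervals of $Q$-mass at most $\epsilon^2/x$ changes $g$ by at most $\epsilon$ in $L^2(Q)$. At most $x/\epsilon^2$ intervals remain. By the arithmetic--geometric mean inequality, the $\epsilon$-covering number is at most $(1+e^d)(1+\epsilon^{-2})^x\le(e/\epsilon)^{3d}$ for $\epsilon\le1$.

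Take $\calG_l=\calG(d_l,\nu',D_l)$ in \eqref{eq:class}, and let $\tau\in(a_{m+1},a_m]$. Reweight $Q$ by $F^2$, discard the levels $l>m$, and approximate each other $g_l$ within $4^{l-m}$. The error relative to $\|F\|_{Q,2}$ is at most $3c_0a_m\le\tau$. The entropy is at most $5\sum_{l\le m}(m-l+1)d_l\le h(\tau)$. So the entropy condition holds for any choice of the $D_l$.

\emph{Step 3: the range $\tau>\delta$, $h(\tau)\le\nu$.} Take $\nu'=\nu$ and $F=b\one\{V<\nu/n\}$, so that $\|F\|_{P,2}=B$. For a level with $2a_l>\delta$, put $x=x_l=\lfloor d_l\wedge\nu\rfloor$ and evaluate \eqref{eq:par} at $(2a_l,x)$. Set
\[
t=1+\lfloor\kappa/10\rfloor,\qquad D=\lceil R(e+\Lambda)^2/t\rceil .
\]
By Lemma \ref{lem:phi}(i), $t\le R\le n$, and $t=1$ if $z\ge R$. Hence $(t-1)\log(e+\Lambda)\le\frac1{10}\log(eR)$. Also $\frac12(e+\Lambda)^{-2}\le\mu/t\le e^{-2}$. The binomial formula gives $\Pr(Y_{s,w}\ge t)\ge(\mu/t)^te^{-2\mu}$. As $D\mu=R$ and $t\le e^{t-1}$,
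\[
D\Pr(Y_{s,w}\ge t)\ge e^{-1}R(e+\Lambda)^{-5(t-1)}\gtrsim\sqrt R .
\]
Multinomial counts are negatively associated \citep{JP}. In particular, the probability that several counts are all below $t$ is at most the product of their probabilities. Combine this with \eqref{eq:MS} for $y=\frac12\log(eR)\le n$. For each $s$, with probability at least $c$, there is a $w$ with
\[
Y_{s,w}\ge t\qquad\text{and}\qquad\prod_{j\ge2}G^j_{(s,w)}\ge c\log^\gamma(eR).
\]
By \eqref{eq:Hg}, individual labels give $\Upsilon(\calG_l)\gtrsim n^{-1/2}xt\log^\gamma(eR)$. Common labels and \eqref{eq:MS} with $y=d_l$ give $\Upsilon(\calG_l)\gtrsim n^{-1/2}xt\,x^\gamma$. Since $\log\nu\le x+\log R$ and $\kappa\lesssim t\lesssim\lambda$, we obtain, for $g\in\calG_l$,
\begin{equation}\label{eq:level}
\Upsilon(F\calG_l)\gtrsim B\phi(2a_l,x_l),\qquad a_l\|Fg\|_{P,2}\le\frac{a_lB}{\sqrt D}\lesssim\frac{\sigma\sqrt{\Lambda_l}}{e+\Lambda_l}.
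\end{equation}
By \eqref{eq:hardy} and Lemma \ref{lem:phi}, the integral over the present range is at most $C\sum_la_l\phi(2a_l,x_l)$.

To meet the variance condition, group the levels by $\lfloor\log_2\Lambda_l\rfloor$. Within a group, $a_l^2x_l\lambda_l$ is constant up to a factor $2$. So $x_l\le2x_{l'}$ for $l<l'$, and $a_l\phi(2a_l,x_l)$ is proportional to $a_l^{-1}(x_l+\log\nu)^\gamma$ up to constants. The last level of each group therefore carries a fixed fraction of that group's sum. Let $\mathcal L$ consist of these last levels. The norms in \eqref{eq:level} then sum to at most $C\sigma$, and a small constant $c_0$ gives Condition (A).

\emph{Step 4: the range $\tau>\delta$, $h(\tau)\ge n$.} Take $\nu'=n$ and $F=B$. Choose the $D_l$ so large that $\mu\le1/2$ and the variance condition holds. Each set $\bigcup_wJ_{s,w}$ contains a sample point with probability at least $1-e^{-1}$. Common labels give $\Upsilon(\calG_l)\gtrsim\psi(d_l)$, where
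\[
\psi(x)=n^{-1/2}(x\wedge n)\prod_{j\ge2}\sqrt{x\wedge N_j}.
\]
On this range $\phi(\tau,h(\tau))\asymp\psi(h(\tau))$, and \eqref{eq:hardy} gives $\int_0^1\psi(h)\lesssim\sum_la_l\psi(d_l)$. Take a finite $\mathcal L$ carrying half of this sum.

\emph{Step 5: the range $\tau\le\delta$.} Now define $d_l$ by $h(\delta a_m)=5\sum_{l\le m}d_l$. Take $F=B$, $c_0=\delta/6$ and $\calG_l=\{0\}\cup\{\prod_{j\le k}r^j_w:1\le w\le e^{d_l}\}$. All functions in \eqref{eq:class} are bounded by $\sigma$. For $\tau\in(\delta a_{m+1},\delta a_m]$, discarding the levels $l>m$ verifies the entropy condition. By \eqref{eq:MS}, $\Upsilon(\calG_l)\gtrsim\Psi(d_l)$. Since \eqref{eq:hardy} now holds for $\tau\ge\delta a_m$, we get $\int_0^\delta\Psi(h)\lesssim\delta\sum_la_l\Psi(d_l)$. Choose $\mathcal L$ as in Step 4.

For the last assertion, replace $b$ by $B\sqrt{n/\nu_j}\le b$, where $\nu_j=2^j\nu\wedge n$ and $j\ge1$. The resulting lower bound dominates $B\int\Psi(h)$ over $\{\tau>\delta:\nu_j/2<h(\tau)\le\nu_j\}$, up to a constant. At most $C\log(eb/B)$ such sets cover $\mathcal M$.
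\end{proof}

We finish with the two standard entropy conditions.

\begin{corollary}[VC-type classes]
Suppose Condition (A) holds with $h(\tau)=v\log(A/\tau)$, where $A\ge e$ and $\bar v=v\log A\le\nu/2$. Then
\[
\|\HH\|_q\lesssim\sigma\{v\log(A/\delta)\}^{k/2}+\frac b{\sqrt n}\cdot\frac{\bar v\log(e/\delta)\,(\bar v+\log\nu)^{(k-1)/2}}{\log\{e+\bar v\log(e/\delta)/(\nu\delta^2)\}} .
\]
For $v\ge8$ this order is attained for every $\delta$, up to constants depending on $K$ and $A$.
\end{corollary}

\begin{proof}
The range $\tau\le\delta$ gives the first term. For $\tau>\delta$ we have $h(\tau)\le\bar v\log(e/\tau)$, so Lemma \ref{lem:phi} gives $\phi(\tau,h(\tau))\lesssim\log^C(e/\tau)\phi(1,\bar v)$. This integrates to the second term. For the converse, apply Theorem \ref{thm:lower} to $v\log(2/\tau)$ and integrate over $(0,\delta]\cup(1/2,1]$. This recovers both terms if $\delta\le1/2$. If $\delta>1/2$, the first term dominates by Lemma \ref{lem:phi}(iv).
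\end{proof}

\begin{corollary}[Polynomial entropy]
Let $N_1=\dots=N_k=n\ge2$, $B=b=1$, $q=2$ and $h(\tau)=v\tau^{-\alpha}$, where $\alpha>0$ and $v\ge5/(1-2^{-\alpha})$. Up to constants depending on $K,\alpha,v$, the supremum of $\E\HH$ under Condition (A) equals
\[
\begin{cases}
\sigma^{1-\alpha k/2}+n^{-1/2}(\log n)^{(k-1)/2},&\alpha<2/(k+1),\\
\sigma^{1-\alpha k/2}+n^{-1/2}(\log n)^{\max\{1,(k-1)/2\}},&\alpha=2/(k+1),\\
\sigma^{1-\alpha k/2}+n^{k/2-1/\alpha},&2/(k+1)<\alpha<2/k,\\
\log(e+\sigma n^{1/\alpha}),&\alpha=2/k,\\
n^{k/2-1/\alpha},&\alpha>2/k.
\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} applies to $v(\tau^{-\alpha}-2^{-\alpha})\asymp h(\tau)$, so the supremum is of order $\Phi$. With $\bar h=h\wedge n$, we claim that
\[
\Phi\asymp\int_0^\sigma\bar h^{k/2}+n^{-1/2}\int_0^1\bar h\,(\bar h+\log n)^\gamma .
\]
The lower estimate follows from Lemma \ref{lem:phi}(i) and (iv). For the upper estimate, let $\epsilon=(\alpha\wedge1)/4$ and consider $\tau>\sigma$ with $x=h(\tau)\le n$. If $\Lambda\ge z^\epsilon$, then $\kappa\lesssim1$. Otherwise $R\ge z^{2-\epsilon}$, so $x\le\bar h(\sigma)z^{-4\epsilon}$. Lemma \ref{lem:phi}(iv) then gives
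\[
\phi(\tau,x)\lesssim x^{k/2}z^{\epsilon-1}\le\bar h(\sigma)^{k/2}z^{-1-\epsilon}.
\]
The integral of this over $\tau>\sigma$ is at most $C\sigma\bar h(\sigma)^{k/2}$, which proves the claim. Splitting both integrals at $n^{-1/\alpha}$ gives the five cases.
\end{proof}

\section{Conclusion}

We have obtained a local maximal inequality for SE arrays that holds for higher moments and arbitrary entropy. For the entropy bounds in Theorem \ref{thm:lower}, it has the exact order when the envelope is constant or $h(\delta)\le\nu$. The remainder comes from a few exceptional slices, each carrying a chaos of one order less.

Two cases remain open. If $b>B$ and $h(\delta)>\nu$, our general upper and lower bounds may differ by a factor $\log(eb/B)$. Theorem \ref{thm:lower} also excludes entropy bounds growing more slowly than $\log(1/\tau)$, for which Theorem \ref{thm:moment} can be the better inequality.

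\appendix
\section{Auxiliary Lemmas}

Part (i) below is a version of Lemma B.1 in \citet{CKS}, and part (ii) uses the partition of \citet{Chiang}. We keep the notation of the proof of Theorem \ref{thm:moment}.

\begin{lemma}[Symmetrisation and envelopes]\label{lem:basic}
Under Condition (A):
\begin{enumerate}[(i)]
\item $\|\HH\|_q\le2^k\|\max_f|W(f)|\|_q$.
\item For a finite class $\calG$, $\|\max_\calG\|g\|_I\|_q\le\|\max_\calG\|g\|_n\|_q$.
\item $\big\|\|F\|_n\big\|_q\le2B$ and $\big\|\|F\one\{F>2b\}\|_n\big\|_q\lesssim b\sqrt{q/n}$. The same holds for $\|\cdot\|_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Add a second copy of each index in each direction. For $\bm\eta\in\{0,1\}^k$, let $Z_{\i,\bm\eta}$ use the second copy in the directions with $\eta_j=1$. Given the original array, $\sum_{\bm\eta}(-1)^{|\bm\eta|}f(Z_{\i,\bm\eta})$ has conditional mean $\pi_\e f(Z_\i)$. Swapping the two copies of $i_j$ preserves the joint law and changes the sign of this sum. Apply Jensen's inequality, random swaps and the triangle inequality.

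(ii) The sets $\{(t,t+g_2,\dots,t+g_k):t\in[n]\}$, with coordinate $j$ taken modulo $N_j$, partition $I$ into i.i.d.\ samples. Apply the triangle inequality in $L^{q/2}$.

(iii) Let $S$ and $M$ be the sum and maximum of independent $Y_t\ge0$, and let $r\ge1$. On $\{S>2rM\}$ we have $S^r\le2\sum_tY_t(S-Y_t)^{r-1}$. Hence $\E S^r\le(2r)^r\E M^r+2\E S\,\E S^{r-1}$, and so $\|S\|_r\le2r\|M\|_r+2\E S$. Take $r=q/2$ and $Y_t=F^2(Z_t)/n$ to get the first bound. For the second, insert the indicator. Since $\Pr(M_\e\le2b)\ge3/4$, the events on which exactly one value exceeds $2b$ give $b^2\ge\frac34nP[F^2\one\{F>2b\}]$. The last assertion follows from (ii).
\end{proof}

The next lemma is standard chaining for Rademacher chaos \citep[Chapter 5]{dlPG}, written in ratio form.

\begin{lemma}[Chaining]\label{lem:chain}
Let $Y$ be a finite set of arrays and let $r\ge2$.
\begin{enumerate}[(i)]
\item If $|Y|\le e^x$ and $x\ge r$, then $\|\max_Y|W(y)|/\|y\|_I\|_r\le e\Psi(x)$.
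\item Let $x(\cdot)\ge r$ be non-increasing, with $\log N(Y,\|\cdot\|_I,\tau\beta)\le x(\tau)$ for $0<\tau\le u$. Then
\[
\Big\|\max_Y\frac{|W(y)|}{\beta+\|y\|_I/u}\Big\|_r\lesssim\int_0^u\Psi(x(\tau))\,d\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Khintchine and Cauchy--Schwarz inequalities give $\|\sum_{i\le N}\varepsilon_ic_i\|_x^2\le(x\wedge N)\sum_ic_i^2$. Iterating with Minkowski's inequality gives $\|W(y)\|_x\le\Psi(x)\|y\|_I$, and (i) follows. For (ii), let $y_m$ be a centre approximating $y$ within $2^{-m}u\beta$. Then $\|y_0\|_I\le\|y\|_I+u\beta$. The increments $y_m-y_{m-1}$ have norm at most $3\cdot2^{-m}u\beta$ and take at most $e^{2x(2^{-m}u)}$ values. Apply (i) at each $m$ and sum.
\end{proof}

\begin{lemma}[Counting sparse partial concepts]\label{lem:sauer}
Let $t\ge1$. Let $\calC$ be a family of pairs $S\subset S'\subset[m]$ with $|S|=t$, $|S'|\le3t$ and distinct first components. Say that $\calC$ shatters $T$ if, for each $T_1\subset T$, some pair has $T\cap S=T\cap S'=T_1$. The number $\sh(\calC)$ of shattered sets satisfies $|\calC|\le100^t\sh(\calC)^2$.
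\end{lemma}

\begin{proof}
We use induction on $|\calC|\ge1$. Let $\alpha_s$ and $\beta_s$ be the proportions of pairs with $s\in S$ and with $s\in S'$.

Suppose some $s$ has $0<\beta_s<1$ and $\alpha_s\ge\beta_s^2$. Then $\calC_1=\{s\in S\}$ and $\calC_0=\{s\notin S'\}$ are non-empty proper subfamilies. A set shattered by either omits $s$. If both shatter $T$, then $\calC$ shatters $T\cup\{s\}$. Thus
\[
\sh(\calC)\ge\sh(\calC_1)+\sh(\calC_0)\ge10^{-t}\sqrt{|\calC|}\,\big(\sqrt{\alpha_s}+\sqrt{1-\beta_s}\big)\ge10^{-t}\sqrt{|\calC|}.
\]

Otherwise $\alpha_s\le\beta_s^2$ for all $s$. The average of $\sum_{s\in S}1/\beta_s$ over $\calC$ is then $\sum_s\alpha_s/\beta_s\le\sum_s\beta_s\le3t$. At least half of the pairs have this sum at most $6t$, and for them $\prod_{s\in S}\beta_s\ge6^{-t}$. Hence
\[
\tfrac12|\calC|\,6^{-t}\le\Big(\sum_s\beta_s\Big)^t\Big/t!\le(3e)^t .
\]
So $|\calC|\le100^t$, while $\sh(\calC)\ge1$ because the empty set is shattered.
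\end{proof}

\begin{lemma}[Properties of $\kappa$ and $\phi$]\label{lem:phi}
Let $\delta<\tau\le\tau'$ and $1\le x\le x'$.
\begin{enumerate}[(i)]
\item If $x\le\nu$, then $1/3\le\kappa(\tau,x)\le2\log(eR)$, and $\kappa(\tau,x)\le2$ when $z\ge R$.
\item If $x'\le\nu$, then $\kappa(\tau,x')\le\kappa(\tau,x)\le\log(ex'/x)\kappa(\tau,x')$. The values $\kappa(\tau,x)$ and $\kappa(\tau',x)$ differ by a factor of at most $3\log(e\tau'/\tau)$.
\item $\phi(\tau,x)\lesssim\phi(\tau,x')\lesssim(x'/x)^{(k+1)/2}\phi(\tau,x)$.
\item If $x\le\nu$, then $\phi(\tau,x)\lesssim x^{k/2}R^{-1/2}\log^{\gamma+1}(eR)\lesssim x^{k/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Lambda\le z^3$, we have $\log(e+\Lambda)\le3\lambda$. If $z\ge R$, then $\Lambda\ge z$ and $\log(e+\Lambda)\ge\lambda/2$. If $z<R$, then $\kappa\le\lambda\le\log(eR)$.

(ii) Use $\log(e+cw)\le\log(ec)\log(e+w)$ for $c\ge1$. Passing from $\tau$ to $\tau'$ increases $\lambda$ by a factor of at most $\log(e\tau'/\tau)$, and $\Lambda$ by a factor of at most $(\tau'/\tau)^3$.

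(iii) On $[1,\nu]$, the function $x\kappa$ increases in $x$ and $\kappa$ decreases. On $(\nu,\infty)$ we have $\phi=\Psi$. At $x=\nu\le n$, part (i) gives $\phi\asymp\nu^{k/2}=\Psi(\nu)$.

(iv) Combine (i) with $x+\log\nu\le2x\log(eR)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Alon et al.(2021)]{AHHM} Alon, N., S. Hanneke, R. Holzman and S. Moran (2021): ``A theory of PAC learnability of partial concept classes,'' \emph{Proceedings of FOCS 2021}.
\bibitem[Chen and Chiang(2026)]{CC} Chen, K. and H. D. Chiang (2026): ``Cross-fitting-free debiased machine learning with multiway dependence,'' arXiv:2602.11333.
\bibitem[Chen and Kato(2020)]{CK} Chen, X. and K. Kato (2020): ``Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications,'' \emph{Probab. Theory Related Fields}, 176.
\bibitem[Chernozhukov et al.(2014)]{CCK} Chernozhukov, V., D. Chetverikov and K. Kato (2014): ``Gaussian approximation of suprema of empirical processes,'' \emph{Ann. Statist.}, 42.
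\bibitem[Chiang(2025)]{Chiang} Chiang, H. D. (2025): ``Maximal inequalities for separately exchangeable empirical processes,'' arXiv:2502.11432.
\bibitem[Chiang et al.(2023)]{CKS} Chiang, H. D., K. Kato and Y. Sasaki (2023): ``Inference for high-dimensional exchangeable arrays,'' \emph{J. Amer. Statist. Assoc.}, 118.
\bibitem[Chiang and Rafi(2026)]{CR} Chiang, H. D. and A. Rafi (2026): ``Maximum score and non-smooth M-estimators with multiway dependence,'' arXiv:2604.10232.
\bibitem[Davezies et al.(2021)]{DDG} Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Ann. Statist.}, 49.
\bibitem[de la Pe\~na and Gin\'e(1999)]{dlPG} de la Pe\~na, V. and E. Gin\'e (1999): \emph{Decoupling: From Dependence to Independence}, Springer.
\bibitem[Devroye(1982)]{Devroye} Devroye, L. (1982): ``Bounds for the uniform deviation of empirical measures,'' \emph{J. Multivariate Anal.}, 12.
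\bibitem[Gin\'e and Mason(2007)]{GM} Gin\'e, E. and D. M. Mason (2007): ``On local $U$-statistic processes and the estimation of densities of functions of several sample variables,'' \emph{Ann. Statist.}, 35.
\bibitem[Gin\'e and Zinn(1984)]{GZ} Gin\'e, E. and J. Zinn (1984): ``Some limit theorems for empirical processes,'' \emph{Ann. Probab.}, 12.
\bibitem[Joag-Dev and Proschan(1983)]{JP} Joag-Dev, K. and F. Proschan (1983): ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, 11.
\bibitem[Kallenberg(2005)]{Kallenberg} Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.
\bibitem[Major(2006)]{Major06} Major, P. (2006): ``An estimate on the supremum of a nice class of stochastic integrals and $U$-statistics,'' \emph{Probab. Theory Related Fields}, 134.
\bibitem[Major(2014)]{Major16} Major, P. (2014): ``Sharp estimate on the supremum of a class of partial sums of small i.i.d.\ random variables,'' arXiv:1407.1224.
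\bibitem[Mendelson and Vershynin(2003)]{MV} Mendelson, S. and R. Vershynin (2003): ``Entropy and the combinatorial dimension,'' \emph{Invent. Math.}, 152.
\bibitem[Minsker and Yao(2026)]{MY} Minsker, S. and S. Yao (2026): ``Deviation inequalities for $U$-processes of growing order, with applications to half-space depth,'' arXiv:2608.12056.
\bibitem[Montgomery-Smith(1990)]{MS} Montgomery-Smith, S. J. (1990): ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, 109.
\bibitem[van der Vaart and Wellner(2011)]{vdVW} van der Vaart, A. and J. A. Wellner (2011): ``A local maximal inequality under uniform entropy,'' \emph{Electron. J. Stat.}, 5.
\end{thebibliography}

\end{document}
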